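\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\CM}{\mathrm{CM}}

\title{A short proof of the central limit theorem for the distance between a cumulative estimator and its least concave majorant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Lambda_n$ be a step estimator for the primitive of a decreasing function on $[0,1]$, with least concave majorant $\widehat\Lambda_n$. We give a short, self-contained proof of the theorem of Lopuha\"a and Musta that the $L_p$-distance between $\widehat\Lambda_n$ and $\Lambda_n$ is asymptotically normal. We show that, after a deterministic change of time and scale, $\widehat\Lambda_n-\Lambda_n$ is uniformly close to a single stationary process, except near the endpoints. The asymptotic mean and variance then come from a change of variables. The proof covers every $p\geq1$, which removes the upper bound on $p$ in the original theorem, and it needs no smoothness of the weight function.
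\end{abstract}

\section{Introduction}
\label{sec:introduction}
A standard way to estimate a decreasing function $\lambda$, going back to \cite{grenander1956}, is to estimate its primitive by a step function $\Lambda_n$ and to differentiate the least concave majorant $\widehat\Lambda_n$. The difference $\widehat\Lambda_n-\Lambda_n$ measures how much the shape constraint changes the initial estimator. For a decreasing density, \cite{KW1976} bounded its supremum, \cite{Wang1994} found its limit distribution at a point, and \cite{KL2006} found its local limit process. Asymptotic normality of its $L_p$-norm was proved by \cite{DT2003} for regression and by \cite{KL2008} for densities. \cite{LM2018} obtained a theorem that contains both cases, in the framework of \cite{durot2007}, where $\Lambda_n$ is only required to admit a Gaussian approximation. See \cite{DL2018} for a survey of the area.

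The proof in \cite{LM2018}, which is modelled on \cite{KL2008}, compares $\widehat\Lambda_n-\Lambda_n$ with its limit separately around each point. It localizes the majorant through tail bounds for inverse processes, taken from \cite{durot2002} and \cite{DKL2012}. It then expands the moments of the difference up to $o(n^{-1/6})$, for the estimator and for a Brownian version of it. The variance is derived from the local limit process, uniform integrability and a strong mixing property, and normality from a blocking argument for mixing variables.

We make one pathwise comparison on the whole interval instead. From the Gaussian approximation we construct a new Brownian motion, on a time scale in which both the variance of the noise and the curvature of the drift are constant. This couples $\widehat\Lambda_n-\Lambda_n$ to one stationary process, with an error that is negligible for the central limit theorem. The majorant is localized by bisecting chords. Inverse processes, moment expansions, weak convergence of processes and mixing inequalities are not needed, and the only limit theorem we use is Lyapunov's, for independent variables. We never take a moment of the estimator, which is why the restriction on $p$ disappears.

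Several ingredients have precedents. Localization results for concave majorants appear in \citet[Lemma~5.1]{DT2003}, \cite{KL2006} and \citet[Lemma~2.1]{DL2014}; the last of these also works by excluding long chords. A deterministic criterion in the spirit of our Lemma~\ref{lem:local} is given by \cite{WW2007}, and Lemma~\ref{lem:time} is a variant of Lemma~4.3 in \cite{KL2008}. Removing a smooth variance factor by integration by parts, in order to reach a stationary process, is an idea that \cite{BR1973} used for kernel estimators. Our final step is the classical blocking argument for variables with a finite range of dependence, as in \cite{HR1948}. None of these results is assumed below.

\section{Main results}
\label{sec:main}
Let $\Lambda(t)=\int_0^t\lambda(u)\,\dd u$, for $t\in[0,1]$, and let $\Lambda_n$ be a cadlag step estimator of $\Lambda$. The following two assumptions are those of \cite{LM2018}.
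\begin{enumerate}
\item[(A1)]
The function $\lambda$ belongs to $C^2[0,1]$ and $\sup_t\lambda'(t)<0$.
\item[(A2)]
For some $q>6$ and $C_q>0$, one can realize $\Lambda_n$ together with a Brownian motion or Brownian bridge $B_n$ in such a way that
\[
\p\left(n^{1-1/q}\sup_{t\in[0,1]}\left|\Lambda_n(t)-\Lambda(t)-n^{-1/2}B_n(L(t))\right|>x\right)\leq C_qx^{-q},
\qquad 0<x\leq n.
\]
Here $L:[0,1]\to\R$ is twice differentiable, $\inf_tL'(t)>0$ and $\sup_t|L''(t)|<\infty$.
\end{enumerate}

For a function $h$ that is bounded above on an interval $I$, write $\CM_Ih$ for its least concave majorant on $I$, and $D_Ih=\CM_Ih-h$. The majorant is the upper envelope of the chords of $h$ \citep[Corollary~17.1.5]{rockafellar1970}, so that
\begin{equation}
\label{eq:chord}
[D_Ih](t)=\sup_{\substack{a,b\in I,\ a<b\\ a\leq t\leq b}}
\left\{\frac{b-t}{b-a}\,h(a)+\frac{t-a}{b-a}\,h(b)\right\}-h(t).
\end{equation}
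Hence $D_Ih$ is nonnegative, increases with $I$, is positively homogeneous in $h$, and does not change when an affine function is added to $h$. Moreover,
\begin{equation}
\label{eq:lipschitz}
\sup_I|D_Ih_1-D_Ih_2|\leq2\sup_I|h_1-h_2|.
\end{equation}

The object of study is
\[
A_n=n^{2/3}\big(\widehat\Lambda_n-\Lambda_n\big)=D_{[0,1]}\big[n^{2/3}\Lambda_n\big].
\]
Let $W$ be a standard two-sided Brownian motion, $Z(y)=W(y)-y^2$ and $\zeta=D_\R Z$. The process $\zeta$ has continuous paths. Subtracting an affine function from $y\mapsto Z(x+y)$ gives
\begin{equation}
\label{eq:Zx}
\zeta(x)=[D_\R Z_x](0),\qquad\text{where }Z_x(y)=W(x+y)-W(x)-y^2,
\end{equation}
which shows the well-known fact that $\zeta$ is stationary. Finally, put
\[
c_1(t)=\left(\frac{|\lambda'(t)|}{2L'(t)^2}\right)^{1/3},\qquad
c_2(t)=\left(\frac{4L'(t)}{|\lambda'(t)|^2}\right)^{1/3},\qquad
\tau(t)=\int_0^t\frac{\dd u}{c_2(u)}.
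\]
The functions $c_1$ and $c_2$ are the local scaling constants of \cite{LM2018}. They are Lipschitz and bounded away from zero, and they satisfy
\begin{equation}
\label{eq:identities}
c_1^2L'=\tau',\qquad \tfrac12c_1\lambda'=-(\tau')^2.
\end{equation}
Our first theorem says that, on the time scale $\tau$, one copy of $\zeta$ approximates $c_1A_n$ at all points simultaneously, apart from two short end intervals.

\begin{theo}
\label{theo:coupling}
Assume (A1)--(A2) and let $\delta_n=n^{-1/3}(\log n)^2$. On a possibly enlarged probability space there are processes $\zeta_n$, each distributed as $\zeta$, such that
\begin{equation}
\label{eq:coupling}
\sup_{t\in[\delta_n,1-\delta_n]}\left|c_1(t)A_n(t)-\zeta_n\big(n^{1/3}\tau(t)\big)\right|=O_p\big(n^{-1/3+1/q}\big)
\end{equation}
and
\begin{equation}
\label{eq:supbound}
\sup_{t\in[0,1]}\left\{A_n(t)+\zeta_n\big(n^{1/3}\tau(t)\big)\right\}=O_p\big((\log n)^2\big).
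\end{equation}
\end{theo}

In the proof, the first identity in \eqref{eq:identities} matches the noise of the two processes, and the second matches their drifts. The match is accurate on windows of length $2\delta_n$, so we need to know that such a window determines the majorant. This is the purpose of the next lemma, which is deterministic and does not require $h$ to be continuous.

\begin{lemma}
\label{lem:local}
Let $h=H+X$ on an interval $I$, where $H''\leq-\kappa<0$. Let $t\in I$, $K>0$ and $r\geq16K/\kappa$, and suppose that
\[
|X(s)-X(t)|\leq K\,(r\vee|s-t|)\qquad\text{for all }s\in I.
\]
Then $[D_Ih](t)=[D_Jh](t)\leq Kr$ for every interval $J$ with $I\cap[t-r,t+r]\subset J\subset I$.
\end{lemma}

With high probability, Brownian motion satisfies the condition on $X$ at all points of a long interval.

\begin{lemma}
\label{lem:brownian}
Let $r\geq1$ and let $I$ be a compact interval of length $T\geq0$. With probability at least $1-4(T+1)\mathrm{e}^{-r/13}$,
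\[
|W(y)-W(x)|\leq r\vee|y-x|\qquad\text{for all }x\in I,\ y\in\R.
\]
\end{lemma}

We also use that $D$ almost commutes with a time change that is almost affine.

\begin{lemma}
\label{lem:time}
Let $\phi$ be differentiable on an interval $J$, with $c\leq\phi'\leq c(1+\eta)$ for some $c>0$ and $\eta\geq0$, and let $h$ be bounded on $\phi(J)$. Then, for all $t\in J$,
\[
\left|[D_J(h\circ\phi)](t)-[D_{\phi(J)}h](\phi(t))\right|\leq2\eta\sup_{\phi(J)}|h|.
\]
\end{lemma}

We now state the central limit theorem.

\begin{theo}
\label{theo:clt}
Assume (A1)--(A2), and let $\dd\mu(t)=w(t)\,\dd t$, where $w\geq0$ is bounded and measurable on $[0,1]$. For every $p\geq1$,
\[
n^{1/6}\left(\int_0^1A_n(t)^p\,\dd\mu(t)-m\right)\xrightarrow{d}\mathcal N(0,\sigma^2),
\]
where
\begin{align*}
m&=\E\left[\zeta(0)^p\right]\int_0^1\frac{2^{p/3}L'(t)^{2p/3}}{|\lambda'(t)|^{p/3}}\,\dd\mu(t),\\
\sigma^2&=\int_0^1\frac{2^{(2p+5)/3}L'(t)^{(4p+1)/3}}{|\lambda'(t)|^{(2p+2)/3}}\,w(t)^2\,\dd t
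\int_0^\infty\mathrm{cov}\left(\zeta(0)^p,\zeta(s)^p\right)\dd s.
\end{align*}
\end{theo}

This contains Theorem~4 of \cite{LM2018}, which assumes in addition that $p<\min(q,2q-7)$ and that $w$ has a bounded derivative. Since $q>6$, the error in \eqref{eq:coupling} is of smaller order than $n^{-1/6}$. Theorem~\ref{theo:coupling} therefore reduces Theorem~\ref{theo:clt} to the following statement about $\zeta$ alone.

\begin{lemma}
\label{lem:stationary}
Let $p\geq1$ and let $g:\R\to\R$ be bounded and measurable, with compact support. All moments of $\zeta(0)$ are finite, and $\rho(s)=\mathrm{cov}(\zeta(0)^p,\zeta(s)^p)$ is integrable. As the real parameter $N$ tends to infinity,
\[
S_N=N^{-1/2}\int_\R\left(\zeta(x)^p-\E[\zeta(0)^p]\right)g(x/N)\,\dd x\xrightarrow{d}\mathcal N(0,v),
\]
where $v=2\int_\R g(u)^2\,\dd u\int_0^\infty\rho(s)\,\dd s$.
\end{lemma}

This lemma also follows from Lemmas~\ref{lem:local} and~\ref{lem:brownian}. They allow us to replace $\zeta$ by a process whose values at distant points are exactly independent.

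\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Consider the chord of $h$ over an interval $[a,b]\subset I$ that contains $t$ and has length $\ell>r$. On this interval $|X-X(t)|\leq K\ell$, so
\[
h\left(\frac{a+b}2\right)-\frac{h(a)+h(b)}2\geq\frac{\kappa\ell^2}8-2K\ell\geq0.
\]
Thus the chords over the two halves of $[a,b]$ lie on or above the original chord. Keep a half that contains $t$ and repeat. After finitely many steps the interval has length at most $r$, and the height of the chord at $t$ has not decreased. The supremum in \eqref{eq:chord} can therefore be restricted to $b-a\leq r$, in which case $a,b\in J$. This proves the equality. For such $a$ and $b$, the chord of $H$ has height at most $H(t)$ at $t$, by concavity, and the chord of $X$ has height at most $X(t)+Kr$. This proves the inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:brownian}]
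By stationarity of the increments we may take $I=[0,T]$. We use the classical formula $\p(\sup_{y\geq0}\{W(y)-\beta y\}>\alpha)=\mathrm{e}^{-2\alpha\beta}$, for $\alpha,\beta>0$. Apply it to $\pm W$, in both directions from each integer $k\in[0,T]$. Outside an event of probability at most $4(T+1)\mathrm{e}^{-2r/25}\leq4(T+1)\mathrm{e}^{-r/13}$, we get
\[
|W(y)-W(k)|\leq(r+|y-k|)/5
\]
for all these $k$ and all $y\in\R$. For $x\in[0,T]$, take $k=\lfloor x\rfloor$. The triangle inequality gives
\[
|W(y)-W(x)|\leq(2r+2+|y-x|)/5\leq r\vee|y-x|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
In \eqref{eq:chord}, pair the chord of $h\circ\phi$ over $[a,b]$ with the chord of $h$ over $[\phi(a),\phi(b)]$. Their heights at $t$ and $\phi(t)$ are averages of the same two numbers, $h(\phi(a))$ and $h(\phi(b))$. The weights of the first number are, respectively,
\[
\theta=\frac{b-t}{b-a}\qquad\text{and}\qquad\tilde\theta=\frac{\phi(b)-\phi(t)}{\phi(b)-\phi(a)}.
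\]
By the mean value theorem, $\theta/(1+\eta)\leq\tilde\theta\leq\theta(1+\eta)$, so $|\tilde\theta-\theta|\leq\eta$. The two heights therefore differ by at most $2\eta\sup_{\phi(J)}|h|$, and so do their suprema.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:coupling}]
Write $N=n^{1/3}$, $r=(\log n)^2$, $\delta=\delta_n=r/N$ and $\gamma=\min\tau'>0$.

\smallskip\noindent\emph{Construction of $\zeta_n$.}
As in \cite{LM2018}, define a Brownian motion by $W_n(u)=B_n(u)+\xi_nu$. Here $\xi_n$ is a standard normal variable independent of $B_n$ if $B_n$ is a bridge, and $\xi_n=0$ otherwise. By (A2),
\[
N^2\Lambda_n=H+U+R,\qquad H=N^2\Lambda-N^{1/2}\xi_nL,\qquad U=N^{1/2}W_n\circ L,
\]
where $\varepsilon_n=\sup_{[0,1]}|R|=O_p(n^{-1/3+1/q})$. Define $V$ on $[0,N\tau(1)]$ by
\[
V(N\tau(t))=\int_0^tc_1(u)\,\dd U(u),\qquad t\in[0,1].
\]
Since $c_1$ is Lipschitz, this Wiener integral can be evaluated pathwise by integration by parts. It is a continuous centered Gaussian process with independent increments, and by \eqref{eq:identities} its variance is $N\int_0^tc_1^2L'\,\dd u=N\tau(t)$. Hence $V$ is a standard Brownian motion. Extend $V$ and $W_n$ to two-sided Brownian motions, and define $Z_x$ and $\zeta_n$ by \eqref{eq:Zx}, with $V$ in place of $W$.

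Apply Lemma~\ref{lem:brownian} to $y\mapsto N^{1/2}W_n(y/N)$ on $[NL(0),NL(1)]$, and to $V$ on $[0,N\tau(1)]$. Because $N\mathrm{e}^{-cr}\to0$ for every $c>0$, with probability tending to one we have $|\xi_n|\leq N^{1/2}$, $\varepsilon_n\leq1$, and
\begin{align}
|U(s)-U(t)|&\leq CN(\delta\vee|s-t|),&&s,t\in[0,1],\label{eq:U}\\
|V(x+y)-V(x)|&\leq(\gamma r)\vee|y|,&&x\in[0,N\tau(1)],\ y\in\R,\label{eq:V}
\end{align}
where $C=1\vee\max L'$. The rest of the proof takes place on this event, for large $n$. All constants in $O(\cdot)$ depend only on $\lambda$ and $L$.

\smallskip\noindent\emph{Localization.}
Fix $t\in[0,1]$, and put $x=N\tau(t)$ and $J=[0,1]\cap[t-\delta,t+\delta]$. We have
\begin{equation}
\label{eq:H}
H''=N^2\lambda'+O(N)\qquad\text{on }[0,1].
\end{equation}
By \eqref{eq:U} and \eqref{eq:H}, Lemma~\ref{lem:local} applies to $N^2\Lambda_n$ with $X=U+R$, $K=(C+2)N$, $\kappa=\frac12N^2\min|\lambda'|$ and radius $\delta$. Indeed, $\delta\geq16K/\kappa$ for large $n$, since $N\delta\to\infty$. By \eqref{eq:V}, the lemma also applies to $Z_x$ at the point $0$, with $K=1$, $\kappa=2$ and radius $\gamma r$. Thus
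\begin{equation}
\label{eq:localized}
A_n(t)=[D_J(N^2\Lambda_n)](t)\leq(C+2)r,\qquad
\zeta_n(x)=[D_{J'}Z_x](0)\leq\gamma r,
\end{equation}
for every interval $J'\supset[-\gamma r,\gamma r]$. This proves \eqref{eq:supbound}.

\smallskip\noindent\emph{Comparison.}
Now let $t\in[\delta,1-\delta]$ and put $\phi(s)=N(\tau(s)-\tau(t))$. Then $\phi(J)\supset[-\gamma r,\gamma r]$, and for $s\in J$,
\begin{equation}
\label{eq:phi}
\phi'(s)=N\tau'(t)(1+O(\delta)),\qquad
\phi(s)=N\tau'(t)(s-t)(1+O(\delta))=O(r).
\end{equation}
By \eqref{eq:H}, $H''=N^2\lambda'(t)(1+O(\delta))$ on $J$. Taylor's formula, \eqref{eq:identities} and \eqref{eq:phi} give, for $s\in J$,
\[
c_1(t)\{H(s)-H(t)-H'(t)(s-t)\}=-N^2\tau'(t)^2(s-t)^2(1+O(\delta))=-\phi(s)^2+O(r^2\delta).
\]
For the noise, integration by parts and \eqref{eq:U} give
\[
V(x+\phi(s))-V(x)-c_1(t)\{U(s)-U(t)\}=\int_t^s\{U(s)-U(u)\}\,c_1'(u)\,\dd u=O(r\delta).
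\]
So on $J$, the function $c_1(t)N^2\Lambda_n$ is the sum of $Z_x\circ\phi$, an affine function, and a remainder that is uniformly $O(r^2\delta+\varepsilon_n)$. By \eqref{eq:localized} and \eqref{eq:lipschitz},
\[
c_1(t)A_n(t)=[D_J(Z_x\circ\phi)](t)+O(r^2\delta+\varepsilon_n).
\]
By \eqref{eq:V} and \eqref{eq:phi}, $\sup_{\phi(J)}|Z_x|=O(r^2)$, and Lemma~\ref{lem:time} applies with $\eta=O(\delta)$. Using \eqref{eq:localized} with $J'=\phi(J)$, we obtain
\[
[D_J(Z_x\circ\phi)](t)=[D_{\phi(J)}Z_x](0)+O(r^2\delta)=\zeta_n(x)+O(r^2\delta).
\]
The last two displays hold uniformly in $t$, and $r^2\delta=n^{-1/3}(\log n)^6$. This proves \eqref{eq:coupling}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stationary}]
In this proof, $C$ denotes constants that depend only on $p$ and $g$, and $\|\cdot\|_k$ is the norm in $L_k(\p)$. For $r\geq8$, let $\zeta^{(r)}(x)=[D_{[-r,r]}Z_x](0)$, with $Z_x$ from \eqref{eq:Zx}. The pair $(\zeta,\zeta^{(r)})$ is stationary and has continuous paths, and $0\leq\zeta^{(r)}\leq\zeta$. Moreover, $\zeta^{(r)}(x)$ depends only on the increments of $W$ in $[x-r,x+r]$. Lemma~\ref{lem:brownian} with $T=0$ and Lemma~\ref{lem:local} with $K=1$, $\kappa=2$ give
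\[
\p\left(\zeta(0)=\zeta^{(r)}(0)\leq r\right)\geq1-4\mathrm{e}^{-r/13}.
\]
In particular, $\zeta(0)$ has moments of all orders. Let $Y$ and $Y_r$ be the processes $\zeta^p$ and $(\zeta^{(r)})^p$ minus their means. Then $\|Y_r(x)\|_3\leq C$ and, by the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:truncation}
\|Y(x)-Y_r(x)\|_2\leq\|\zeta(0)^p\|_4\;\p\left(\zeta(0)\neq\zeta^{(r)}(0)\right)^{1/4}\leq C\mathrm{e}^{-r/52}.
\end{equation}
For $|s|\geq16$ and $r=|s|/2$, the variables $Y_r(0)$ and $Y_r(s)$ are independent, so \eqref{eq:truncation} yields $|\rho(s)|\leq C\mathrm{e}^{-|s|/104}$. Thus the bounded even function $\rho$ is integrable. By dominated convergence and the continuity of translations in $L_2(\R)$,
\[
\mathrm{Var}(S_N)=\int_\R\rho(s)\int_\R g(u)g(u+s/N)\,\dd u\,\dd s\to v.
\]
If $v=0$, this finishes the proof, so assume that $v>0$.

Take $r=(\log N)^2$. By \eqref{eq:truncation} and Minkowski's inequality, replacing $Y$ by $Y_r$ changes $S_N$ by at most $CN^{1/2}\mathrm{e}^{-r/52}\to0$ in $L_2(\p)$. Partition $\R$ into intervals of alternating lengths $r^3$ and $2r$. Only $O(N/r^3)$ of them meet the support of $g(\cdot/N)$. An interval $I$ contributes the centered variable
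\[
G_I=N^{-1/2}\int_IY_r(x)g(x/N)\,\dd x,\qquad\text{with }\|G_I\|_3\leq C|I|N^{-1/2}.
\]
Intervals of the same length are at distance at least $2r$ from each other, so their contributions are mutually independent. The sum over the short intervals therefore has variance $O(N/r^3)\cdot O(r^2/N)\to0$. Consequently, the sum over the long intervals differs from $S_N$ by $o(1)$ in $L_2(\p)$, and its variance tends to $v$. Its terms are independent and satisfy
\[
\sum_{I\text{ long}}\E|G_I|^3=O(N/r^3)\cdot O(r^9N^{-3/2})=O(r^6N^{-1/2})\to0.
\]
Lyapunov's central limit theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:clt}]
Let $N=n^{1/3}$. On $[\delta_n,1-\delta_n]$ we use \eqref{eq:coupling}, \eqref{eq:supbound} and the inequality $|a^p-b^p|\leq p(a\vee b)^{p-1}|a-b|$, for $a,b\geq0$. On the two remaining intervals we use \eqref{eq:supbound} alone. Since $w$ and $1/c_1$ are bounded and $q>6$,
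\[
\int_0^1\left|A_n(t)^p-\frac{\zeta_n(N\tau(t))^p}{c_1(t)^p}\right|\dd\mu(t)
=O_p\left((\log n)^{2p}\big(n^{-1/3+1/q}+\delta_n\big)\right)=o_p\big(n^{-1/6}\big).
\]
Define $g$ by $g(\tau(t))=c_1(t)^{-p}c_2(t)w(t)$ for $t\in[0,1]$, and $g=0$ outside $[0,\tau(1)]$. Because $m=\E[\zeta(0)^p]\int_0^1c_1^{-p}\,\dd\mu$, the substitution $x=N\tau(t)$ gives
\[
n^{1/6}\left(\int_0^1A_n(t)^p\,\dd\mu(t)-m\right)
=N^{-1/2}\int_\R\left(\zeta_n(x)^p-\E[\zeta(0)^p]\right)g(x/N)\,\dd x+o_p(1).
\]
By Lemma~\ref{lem:stationary}, the right hand side converges in distribution to $\mathcal N(0,v)$. Finally,
\[
2\int_\R g(u)^2\,\dd u=2\int_0^1\frac{c_2(t)}{c_1(t)^{2p}}\,w(t)^2\,\dd t
=\int_0^1\frac{2^{(2p+5)/3}L'(t)^{(4p+1)/3}}{|\lambda'(t)|^{(2p+2)/3}}\,w(t)^2\,\dd t,
\]
so that $v=\sigma^2$.
\end{proof}

\end{document}
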